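# Knockoffs See Only the Gaussian Part of a Log-Concave Design

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study how far model-X knockoffs can be moved from covariates that follow a given log-concave law and are observed in a random orthonormal basis of $\mathbb R^d$. We treat knockoffs as couplings, measure their spread around their barycenter, and move the marginal constraint into the objective as a penalty. A spread $s$ is attainable when the law is close to a Gaussian convolution of variance $s$. We prove that no sampler can exceed it once the Bhattacharyya distance to all such convolutions is at least $C\log^3 d$. For rotated independent sources, the best mean absolute correlation of exact knockoffs therefore tends to $(1-2g)_+$, where $g$ is the largest variance of a Gaussian component of the source. The usual semidefinite bound predicts zero.

## 1. Introduction

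The knockoff filter of Barber and Candès (2015), in the model-X form of Candès et al. (2018), turns an arbitrary feature importance score into a variable selection method that controls the false discovery rate. It needs no model for the response, so it can be wrapped around any learning algorithm. Each covariate competes with a synthetic copy and is selected only if it wins clearly.

More precisely, a knockoff of a random vector $X\in\mathbb R^d$ is a vector $\tilde X$, generated without looking at the response, such that exchanging $X_j$ with $\tilde X_j$ preserves the law of $(X,\tilde X)$ for every $j$. The choice $\tilde X=X$ is valid but selects nothing. A useful knockoff must be far from the original.

For Gaussian covariates, the smallest possible correlation between $X_j$ and $\tilde X_j$, averaged over $j$, is given by a semidefinite program (Candès et al., 2018). Exact samplers are also known for hidden Markov models (Sesia et al., 2019), Gaussian mixtures (Gimenez et al., 2019) and graphical models of small treewidth (Bates et al., 2021). Romano et al. (2020) train approximate samplers. Bates et al. (2021) and Berti et al. (2021) characterize all knockoff distributions, but their characterizations do not say how small the correlation can be. These works leave a basic question open: *which non-Gaussian laws have weakly correlated knockoffs, and when is the semidefinite bound attained?*

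The closest negative results concern covariance or computation. Li and Fithian (2021) show that all fixed-X knockoffs fail when the covariance of the least squares estimator has large eigenvalues with dense eigenvectors. Spector and Janson (2022) show that correlation-minimizing knockoffs can fail on correlated Gaussian designs. Bates et al. (2021) prove an exponential lower bound on the number of density queries needed for generic exact sampling. None of these results restricts a computationally unbounded sampler on uncorrelated covariates.

The penalized form of our statements follows Daaloul et al. (2021). To sample from a Wasserstein barycenter, they optimize the spread of a coupling around its barycenter, replace the marginal constraints by an additive penalty, and then control the law of the barycenter. Knockoffs pose the opposite problem, since the same spread must be made large. Here too the penalized problem can be analyzed through the law of the barycenter.

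**Contributions.** For each log-concave law in a random basis, we compare the penalized knockoff problem with Gaussian deconvolution (Propositions 1 and 2). The comparison holds law by law and covers group knockoffs. For rotated independent sources, it gives the exact limit of the optimal correlation (Proposition 3) and sharp polynomial rates (Proposition 4). It also yields uncorrelated designs on which every exact knockoff filter needs nearly $d^2$ observations to find signals of constant size (Proposition 5).

**Organization.** Section 2 describes knockoffs as couplings. Section 3 states the comparison, and Section 4 applies it. Section 5 lists what remains open. The proofs are in Appendix A.

**Notation.** We identify absolutely continuous measures with their densities. We write $N_s$ for $\mathcal N(0,sI)$, $\gamma_1$ for the first marginal of $\gamma$, and $\mathrm{TV}$ for the total variation distance. The vector $x_G$ is $x$ with the coordinates outside $G$ set to zero. Throughout, $L=\log d$, the dimension $d$ exceeds a universal constant, and $C$ is a universal constant that may change from line to line.

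## 2. Knockoff couplings

Fix a partition of $\{1,\dots,d\}$ into groups, and let $b$ be the size of the largest group. Ordinary knockoffs correspond to $b=1$. Larger groups, introduced by Dai and Barber (2016), trade resolution for power.

A law $\gamma$ of $(X,\tilde X)$ is *exchangeable* if it is preserved by exchanging $X_G$ and $\tilde X_G$, for every group $G$. Define the barycenter, the half-difference and the spread by
$$M=\frac{X+\tilde X}2,\qquad D=\frac{X-\tilde X}2,\qquad c=\frac{|X-M|^2+|\tilde X-M|^2}{2d}=\frac{|D|^2}{d}.$$
Exchangeability means that, given the unordered pairs $\{X_G,\tilde X_G\}$, the vectors $D_G$ carry independent uniform signs. Thus $X$ is a uniform vertex of a random box centered at $M$.

If the covariates are standardized, then
$$\frac1d\sum_j\operatorname{corr}(X_j,\tilde X_j)=1-2\int c\,d\gamma. \tag{1}$$
When $b=1$, the identity $\operatorname{Cov}X=\operatorname{Cov}M+\operatorname{Cov}D$ gives $\operatorname{diag}(\mathbb ED_j^2)\preceq\operatorname{Cov}X$. This is the semidefinite constraint. For $\operatorname{Cov}X=I$, it allows all the correlations in (1) to vanish.

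## 3. Knockoffs in a random basis

### 3.1. Definition of the problem

Let $\mu$ be a centered log-concave law with $d^{-1}I\preceq\operatorname{Cov}\mu\preceq I$. Let $U$ be uniform on $SO(d)$. The covariates have law $\mu_U=U_\#\mu$.

A *sampler* is any measurable family $(\gamma^U)$ of exchangeable laws. It may depend on $\mu$ and $U$ in an arbitrary way, with no limit on computation. It is *exact* if $\gamma^U_1=\mu_U$ for all $U$.

We relax exactness and consider the penalized functional
$$F_s(\gamma^U)=\gamma^U(c\ge s)-\alpha\,\mathrm{TV}(\gamma_1^U,\mu_U),\qquad \alpha=40L.$$
The penalty has a statistical meaning. If the conditional law of $\tilde X$ given $X$ under $\gamma^U$ is applied to $n$ true observations, the false discovery rate exceeds its nominal level by at most $n\,\mathrm{TV}(\gamma^U_1,\mu_U)$. Since $4\,\mathrm{TV}^2\le\chi^2$, our upper bounds also restrict samplers with a small $\chi^2$ penalty, which is the one used by Daaloul et al. (2021).

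### 3.2. Comparison with Gaussian deconvolution

The Bhattacharyya distance from $\mu$ to the Gaussian convolutions of variance $s$ is
$$\omega_\mu(s)=-\log\,\sup_Q\int\sqrt{\mu\cdot(Q*N_s)},$$
where $Q$ ranges over all probability measures. It involves neither the basis nor the groups.

Gaussian convolutions have knockoffs in every basis. The next statement is a variant of the constructions of Gimenez et al. (2019) and Berti et al. (2021).

**Proposition 1.** *For every $s>0$ there is a sampler such that, for all $U$,*
$$F_{(1-d^{-1/3})s}(\gamma^U)\ge1-2\alpha\sqrt{\omega_\mu(s)}-d^{-10}.$$

Our main result is a converse.

**Proposition 2.** *There is a universal constant $C$ such that, if $\omega_\mu(s)\ge CbL^3$, then every sampler satisfies*
$$\mathbb E\,F_{s+d^{-10}}(\gamma^U)\le d^{-10}.$$
*In particular, an exact sampler has $c<s+d^{-10}$ with probability at least $1-d^{-10}$.*

For $b=1$, the optimal value of the penalized problem thus falls from nearly one to nearly zero while $\omega_\mu$ grows from $o(L^{-2})$ to $CL^3$.

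Some such window is unavoidable. If $\mu$ is isotropic and uniform on a ball, then $\tilde X=-X$ is exact in every basis and has $c\approx1$. Yet all but $d^{-3}$ of the mass of $\mu$ lies in a shell of width $CL/\sqrt d$. Noncentral $\chi$ densities are bounded, so every $Q*N_{1/2}$ gives this shell mass at most $CL/\sqrt d$. Hence $\omega_\mu(1/2)\ge(1/4-o(1))L$.

## 4. Applications

In this section $\mu=P^{\otimes d}$, where $P$ is a fixed log-concave law on $\mathbb R$ with mean zero and variance one. The covariates are then exactly uncorrelated. Let $v^\star$ be the supremum of $\mathbb E\int c\,d\gamma^U$ over exact samplers.

**The optimal correlation.** Let $g\in[0,1]$ be the largest $s$ such that $P=Q*N_s$ for some $Q$.

**Proposition 3.** *If $bL^3=o(d)$, then $v^\star\to g$ as $d\to\infty$. Moreover,*
$$\inf_{\text{exact samplers}}\ \mathbb E\,\frac1d\sum_j\big|\operatorname{corr}_{\gamma^U}(X_j,\tilde X_j)\big|\longrightarrow(1-2g)_+ .$$

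The semidefinite bound is therefore asymptotically attained if and only if $g\ge1/2$. The uniform, exponential, Laplace and logistic laws have $g=0$, because their characteristic functions do not decay at a Gaussian rate. For these sources, all exact knockoffs are asymptotically copies of the covariates. This remains true with only $L^4$ groups of equal size.

**Rates.** When $g=0$, the rate depends on the singularities of $P$.

**Proposition 4.**

*(a) If $P$ is uniform, then $C^{-1}(b/d)^2\le v^\star\le C(b/d)^2L^7$.*

*(b) Let $P$ be the Laplace law and $b=1$. If $s\ge Cd^{-2/3}L^3$, every sampler has $\mathbb EF_s\le d^{-10}$. If $s\le d^{-2/3}L^{-2}$, some sampler has $F_s\to1$.*

By Lemma 2 below, every isotropic log-concave law satisfies $\omega_\mu(s)\le Cd\sqrt s$ when $d\sqrt s$ is small. For $b=1$, uniform sources are thus the worst case of the penalized problem among these laws, up to logarithms.

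**Power.** Let $b=1$, and draw $n$ independent rows from an exact sampler. Let $Y_i=\langle X^{(i)},\theta\rangle+\mathcal N(0,1)$. The vector $\theta$ has $m$ entries equal to $\pm\theta_0$, with uniform support and signs chosen independently of the design, and its other entries are zero.

Let $W$ be any statistic such that exchanging column $j$ with its knockoff flips the sign of $W_j$ and leaves the other entries unchanged. The knockoff+ filter at level $q\in(0,1)$ selects $\hat S=\{j:W_j\ge T\}$. Here $T$ is the least nonzero value $t$ of $|W_j|$ with $1+\#\{W_j\le-t\}\le q\,\#\{W_j\ge t\}$, and $T=\infty$ if there is none.

**Proposition 5.** *For a constant $C_q$ depending only on $q$, we have $\mathbb E|\hat S|\le C_q(1+nm\theta_0^2v^\star)$.*

In contrast, $X_jY$ has mean $\theta_j$ and variance at most $C(1+m\theta_0^2)$. Median-of-means estimation therefore recovers the support with high probability from $C(m+\theta_0^{-2})L$ observations. For uniform sources, $\theta_0=1$ and $m=\sqrt d$, this is $C\sqrt dL$ observations. An exact model-X knockoff filter needs at least of order $d^2/L^7$ to find a constant fraction of the support.

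## 5. Conclusion

In a random basis, the spread of knockoffs of a log-concave law is governed by its distance to Gaussian convolutions. For independent sources this determines the optimal correlation, which the covariance matrix does not predict.

Three questions remain.

- Propositions 1 and 2 are silent inside the polylogarithmic window. For exact samplers, we have matching bounds only in Propositions 3 and 4(a).
- The random basis cannot simply be dropped, since independent covariates have perfect knockoffs. A deterministic condition on the basis would be useful.
- We do not cover samplers that are far from exchangeable in total variation but valid in the weaker senses of Barber et al. (2020) or Fan et al. (2025).

## A. Proofs

We first recall two known inequalities, and then prove the propositions in order. The letter $\xi$ denotes a standard Gaussian vector.

### A.1. The Brascamp–Lieb inequality on rotations

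The following inequality is due to Barthe et al. (2011), building on Carlen et al. (2004). Integrals on the sphere are taken against the uniform probability measure.

**Lemma 1.** *Let $v_i$ be unit vectors and $a_i\ge0$, with $\sum a_iv_iv_i^\top\preceq I$. For every $h\ge0$ on the sphere,*
$$\mathbb E\prod_ih(U^\top v_i)^{a_i/2}\le\Big(\int h\Big)^{\sum a_i/2}.$$

*Proof.* We recall the argument, with $U$ in place of $U^\top$. For a skew-symmetric matrix $H$, the component orthogonal to the Lie algebra of the stabilizer of $v$ is $Hvv^\top+vv^\top H$. Its squared Hilbert–Schmidt norm is $2|Hv|^2$, and $\sum a_i\,2|Hv_i|^2\le2\|H\|_{HS}^2$.

Let $p$ be a density on $SO(d)$, and let $p_i$ be its image under $U\mapsto Uv_i$. The bound above and Jensen's inequality show that the Fisher informations satisfy $\sum a_i\mathcal I(p_i)\le2\mathcal I(p)$. Taking these images commutes with the heat flow. Integrating along that flow gives $\sum a_i\operatorname{Ent}(p_i)\le2\operatorname{Ent}(p)$, and the lemma follows by the variational formula for entropy. ∎

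### A.2. Smoothing a log-concave law

The next estimate goes back to Eldan and Klartag (2008).

**Lemma 2.** *If $\mu$ is centered and log-concave with $\operatorname{Cov}\mu\succeq\lambda I$, then $\mathrm{TV}(\mu*N_t,\mu)\le Cd\sqrt{t/\lambda}$.*

*Proof.* By approximation, we may assume that $\mu$ is smooth and positive. Theorem 5.14 of Lovász and Vempala (2007) gives $\mu(y)\ge e^{-Cd}\sup\mu$ for $|y|\le\sqrt\lambda/9$. For such $y$, concavity of $\log\mu$ yields $\langle y-x,\nabla\mu(x)\rangle\ge-Cd\,\mu(x)$. Optimizing over $y$, we get
$$\tfrac{\sqrt\lambda}9|\nabla\mu(x)|\le Cd\,\mu(x)-\langle x,\nabla\mu(x)\rangle.$$
Integration gives $\int|\nabla\mu|\le Cd/\sqrt\lambda$. Finally, $\mathrm{TV}(\mu*N_t,\mu)\le\sqrt t\,\mathbb E\int|\langle\nabla\mu,\xi\rangle|\le\sqrt t\int|\nabla\mu|$. ∎

### A.3. Proof of Proposition 1

If $\omega_\mu(s)>0$, choose $Q$ with affinity $\int\sqrt{\mu\cdot(Q*N_s)}\ge e^{-2\omega_\mu(s)}$. Then
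$$\mathrm{TV}(Q*N_s,\mu)\le\sqrt{1-e^{-4\omega_\mu(s)}}\le2\sqrt{\omega_\mu(s)}.$$
If $\omega_\mu(s)=0$, then $Q_n*N_s\to\mu$ in total variation for some sequence $(Q_n)$. This sequence is tight, and any limit point $Q$ satisfies $Q*N_s=\mu$.

Let $V\sim Q$ be independent of $\xi$, and set
$$X=U(V+\sqrt s\,\xi),\qquad\tilde X=U(V-\sqrt s\,\xi). \tag{2}$$
Given $U$, the vector $D\sim N_s$ is independent of $M$, so the pair is exchangeable. Its spread is $s|\xi|^2/d$, which is below $(1-d^{-1/3})s$ with probability at most $e^{-d^{1/3}/4}$. ∎

### A.4. Proof of Proposition 2

**Notation.** Let $\mathbb P$ be the joint law of $(U,X,\tilde X)$, and let $\delta=\mathbb E\,\mathrm{TV}(\gamma_1^U,\mu_U)$. Set
$$\tau=d^{-30},\qquad J=\lceil9L\rceil,\qquad A=C_1bL^2,\qquad\Lambda=3JA,$$
where the universal constant $C_1$ is fixed in the proof of Lemma 5. We choose the constant in Proposition 2 so that $\omega_\mu(s)\ge\Lambda$. Note that $\Lambda\le d^2$. For a sign vector $\varepsilon$ indexed by the groups, write $\varepsilon w=\sum_G\varepsilon_Gw_G$.

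#### A.4.1. Main result

We must show that
$$\mathbb P(c\ge s+d^{-10})\le40L\,\delta+d^{-10}. \tag{3}$$

The plan is as follows. A test separating $\mu$ from all Gaussian convolutions is close to one at typical covariates, while its heat flow at time $s$ is tiny everywhere. We walk from the center of the knockoff box to its vertex $X$ in at most $J$ steps. As in Lindeberg's method, we compare each step with a Gaussian step of the same length, and show that the smoothed test cannot grow fast enough along the way.

The first lemma supplies the test.

**Lemma 3.** *There is a positive function $\Psi$ on $[\tau,\infty)\times\mathbb R^d$ such that:*

*(a) $\Psi(t+r,\cdot)=\Psi(t,\cdot)*N_r$ for $r>0$;*

*(b) $\Psi(t,\cdot)\le2e^{-\Lambda}$ for $t\ge s$;*

*(c) $\mu(\Psi(\tau,\cdot)<1/2)\le d^{-12}$;*

*(d) $\log\Psi$ is $d^{34}$-Lipschitz in each argument.*

We measure the growth over one step by
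$$\Gamma(U,z,t,w)=\mathbb E_\varepsilon\log\Big(1+\frac{\Psi(t,z+U^\top\varepsilon w)}{\Psi(t+|w|^2/d,\,z)}\Big),$$
where $\varepsilon$ is uniform. Call $w$ *$k$-balanced* if $|w|\le2d$ and $w$ is nonzero on exactly $k\ge1$ groups, whose norms $|w_G|$ are within a factor $3$ of one another.

**Lemma 4.** *For fixed $z$, $t\ge\tau$, $a>0$ and $k$-balanced $w$,*
$$\mathbb P\big(\Gamma(U,z,t,w)>a\big)\le e^{-k(a-36L)/18}.$$

We now define the walk. Work on the event
$$E=\{c\ge s+d^{-10},\ |D|\le d\}.$$
Sort the groups with $|D_G|>d^{-5}$ into the classes
$$\{G:\ 2^{j-1}d^{-5}<|D_G|\le2^jd^{-5}\},\qquad1\le j\le J.$$
List the nonempty classes as $S_1,\dots,S_{J'}$ in order of *decreasing cardinality*, breaking ties by $j$. The event $E$ and this list depend only on the unordered pairs. Put
$$D^l=\sum_{G\in S_l}D_G,\qquad X^l=X-\sum_{i>l}D^i,\qquad t_l=\tau+\frac1d\sum_{i>l}|D^i|^2 .$$
Then $X^l=X^{l-1}+D^l$, $X^{J'}=X$ and $t_{J'}=\tau$. The discarded groups contribute at most $d^{-10}$ to $c$, so $t_0\ge s$. Finally, let
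$$\Gamma_l=\Gamma(U,U^\top X^{l-1},t_l,D^l),$$
with $\Gamma_l=0$ outside $E$ or when $l>J'$.

Lemma 4 does not apply to $\Gamma_l$ directly, because the sampler chooses the box after seeing $U$. A union bound over all centers would be too costly when $k$ is small. We use instead that $X^{l-1}$ is the barycenter of a coupling whose marginals are nearly $\mu_U$. Log-concavity prevents such a barycenter from concentrating on rare points.

**Lemma 5.** *For each $l\le J$, we have $\mathbb P(\Gamma_l>A)\le2\delta+d^{-20}$.*

#### A.4.2. Proofs

**Proof of Lemma 3.** For every $Q$, we have $\int\min(\mu,Q*N_s)\le e^{-\Lambda}$. The laws $Q*N_s$ form a convex subset of $L^1$, and the tests $0\le\varphi\le1$ form a convex weak-* compact subset of $L^\infty$. By the minimax theorem for tests (Le Cam, 1986, Chapter 16), some test satisfies
$$\int(1-\varphi)\,d\mu+\sup_Q\int\varphi\,d(Q*N_s)\le e^{-\Lambda}.$$
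Set $\Psi(t,\cdot)=e^{-\Lambda}+\varphi*N_t$. Property (a) is immediate. Taking point masses for $Q$ gives (b) at $t=s$, and hence for all $t\ge s$.

By Markov's inequality and Lemma 2 with $\lambda=1/d$,
$$\mu\big(\Psi(\tau,\cdot)<\tfrac12\big)\le2\int(1-\varphi)\,d(\mu*N_\tau)\le2e^{-\Lambda}+Cd^{3/2}\sqrt\tau\le d^{-12},$$
which is (c).

For (d), differentiate the Gaussian kernel and split according to whether $|\xi|^2\le d^3$. Both $|\nabla_z\Psi|$ and $|\partial_t\Psi|$ are at most
$$\tau^{-1}\,\mathbb E\big[\varphi(z+\sqrt t\,\xi)(d+|\xi|^2)\big]\le\tau^{-1}\big(2d^3\,\varphi*N_t(z)+e^{-d^2}\big)\le d^{34}\Psi(t,z).\qquad∎$$

**Proof of Lemma 4.** Let $r=|w|$. For a unit vector $u$, set
$$h(u)=1+\frac{\Psi(t,z+ru)}{\Psi(t+r^2/d,z)}.$$
By Lemma 3(a), the denominator equals $\mathbb E\,\Psi(t,z+r\xi/\sqrt d)$. The event $\big||\xi|-\sqrt d\big|\le d^{-35}$ has probability at least $d^{-35}/C$ and is independent of $\xi/|\xi|$. On this event, $r\xi/\sqrt d$ is within $d^{-34}$ of $r\xi/|\xi|$. Lemma 3(d) therefore gives $\int h\le1+Cd^{35}\le d^{36}$.

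The $2^k$ unit vectors $v_\varepsilon=\varepsilon w/r$ satisfy
$$\mathbb E_\varepsilon\,v_\varepsilon v_\varepsilon^\top=r^{-2}\sum_Gw_Gw_G^\top\preceq\frac9kI,$$
because the $w_G$ are orthogonal and $w$ is balanced. Lemma 1 with weights $2^{-k}k/9$ yields $\mathbb E\,e^{k\Gamma/18}\le d^{36k/18}$. Markov's inequality finishes the proof. ∎

**Proof of Lemma 5.**

*(Step 1. Paying the penalty.)* On $E\cap\{l\le J'\}$, let $X'=X-2\sum_{i\ge l}D^i$. Elsewhere, let $X'=X$. The vector $X'$ is obtained by exchanging a set of groups that depends only on the unordered pairs. Given $U$, it therefore has the same law $\gamma_1^U$ as $X$. On $E\cap\{l\le J'\}$, we have $X^{l-1}=(X+X')/2$.

Let $f\le1$ be the density of $\min(\gamma_1^U,\mu_U)$ with respect to $\gamma_1^U$, and put $\varrho=\min(f(X),f(X'))$. Then
$$\mathbb E(1-\varrho)\le2\delta. \tag{4}$$
After weighting by $\varrho$, the conditional laws of both $X$ and $X'$ given $U$ are bounded by $\mu_U$.

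*(Step 2. Rounding the steps.)* Round the coordinates of $D^l$ and of $\sum_{i>l}D^i$ to the nearest multiples of $d^{-40}$. Let $E_{w,w'}\subset E\cap\{l\le J'\}$ be the event that the results are $w$ and $w'$.

The vector $w$ is $k$-balanced with $k=|S_l|$. Because the classes are listed by decreasing cardinality, $w$ and $w'$ together involve at most $Jk$ groups. Each group has at most $b$ coordinates, and each coordinate takes at most $3d^{41}$ values. For a given $k$, there are thus at most $e^{C_0bkL^2}$ possible pairs $(w,w')$, where $C_0$ is universal.

*(Step 3. The law of the barycenter.)* Fix such a pair. Set $u=w+w'$, $\eta=d^{-38}$ and $\eta'=(1+1/d)\eta$. On $E_{w,w'}$, we have $|u-\sum_{i\ge l}D^i|\le\eta/d$. Hence $X^{l-1}\in B(y,\eta)$ implies both $X\in B(y+u,\eta')$ and $X'\in B(y-u,\eta')$. By Step 1,
$$\mathbb E\big[\varrho\,\mathbf 1_{E_{w,w'}}\mathbf 1\{X^{l-1}\in B(y,\eta)\}\,\big|\,U\big]\le\min_\pm\mu_U\big(B(y\pm u,\eta')\big)\le\mu_U\big(B(y,\eta')\big). \tag{5}$$
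The last inequality holds because $y\mapsto\mu_U(B(y,\eta'))$ is log-concave, by Prékopa's theorem.

*(Step 4. Averaging over the basis.)* Let $t=\tau+|w'|^2/d$. On $E_{w,w'}$, we have $|w-D^l|\le d^{-39}$ and $|t-t_l|\le4d^{-39}$. By Lemma 3(d), if $\Gamma_l>A$, then $\Gamma(U,U^\top y,t,w)>A-1$ for every $y\in B(X^{l-1},\eta)$.

Average over this ball, apply (5), and substitute $z=U^\top y$. Since $\mu_U(B(y,\eta'))=\mu(B(z,\eta'))$, we obtain
$$\mathbb E\big[\varrho\,\mathbf 1_{E_{w,w'}}\mathbf 1\{\Gamma_l>A\}\big]\le\int\frac{\mu(B(z,\eta'))}{\operatorname{vol}B(0,\eta)}\,\mathbb P\big(\Gamma(U,z,t,w)>A-1\big)\,dz .$$
The fraction integrates to $(1+1/d)^d\le e$, and Lemma 4 bounds the probability uniformly in $z$.

Choose $C_1=18(C_0+1)+1$, so that $(A-1-36L)/18\ge(C_0+1)bL^2$. Summing over all pairs gives
$$\mathbb E\big[\varrho\,\mathbf 1\{\Gamma_l>A\}\big]\le e\sum_{k\ge1}e^{-kbL^2}\le d^{-20}.$$
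Adding (4) proves the lemma. ∎

**Proof of Proposition 2.** On $E\cap\{l\le J'\}$, define
$$R_l=\log\Big(1+\frac{\Psi(t_l,U^\top X^l)}{\Psi(t_{l-1},U^\top X^{l-1})}\Big),$$
and set $R_l=0$ elsewhere. Condition on $U$, on the unordered pairs, and on the signs of the groups outside $S_l$. This fixes $X^{l-1}$, $t_l$ and $\Gamma_l$, while the signs in $S_l$ remain uniform. The conditional mean of $R_l$ is therefore $\Gamma_l$, and
$$\mathbb E\sum_{l\le J}R_l\,\mathbf 1\{\Gamma_l\le A\}\le JA\,\mathbb P(E). \tag{6}$$

Let $E'\subset E$ be the event on which all $\Gamma_l\le A$ and $\Psi(\tau,U^\top X)\ge1/2$. On $E'$, telescoping and Lemma 3(b) give
$$\sum_lR_l\ge\log\frac{\Psi(\tau,U^\top X)}{\Psi(t_0,U^\top X^0)}\ge\Lambda-\log4\ge2JA.$$
As the $R_l$ are nonnegative, (6) implies $\mathbb P(E')\le\mathbb P(E)/2$. Lemmas 5 and 3(c) then yield
$$\mathbb P(E)\le2\,\mathbb P(E\setminus E')\le2J(2\delta+d^{-20})+2(\delta+d^{-12}).$$

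It remains to treat $|D|>d$. In that case $|X|>d$ or $|\tilde X|>d$. Since $\int|x|^2d\mu\le d$, Borell's tail bound for log-concave laws shows that this has probability at most $2\delta+Ce^{-\sqrt d/C}$. Adding the two bounds and using $4J+4\le40L$ proves (3). ∎

### A.5. Proof of Proposition 3

We first check the tensorization identity
$$\omega_{P^{\otimes d}}(s)=d\,\omega_P(s). \tag{7}$$
Product mixing measures give the inequality $\le$. Conversely, under any $Q*N_s$, the conditional law of one coordinate given the preceding ones is a one-dimensional Gaussian convolution of variance $s$. Integrating the coordinates one at a time, from last to first, bounds the affinity by $e^{-d\omega_P(s)}$.

For an exact sampler, $c\le(|X|^2+|\tilde X|^2)/(2d)$, so $\mathbb Ec^2\le C$. Proposition 2 and the Cauchy–Schwarz inequality give
$$d\,\omega_P(s)\ge CbL^3\quad\Longrightarrow\quad v^\star\le s+Cd^{-5}. \tag{8}$$
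The tightness argument of Section A.3 shows that the maximum defining $g$ is attained and that $\omega_P(s)>0$ for $s>g$. Hence $\limsup v^\star\le g$.

For every $s\le g$, construction (2) is exact, has mean spread $s$, and has all correlations equal to $1-2s$. Taking $s=g$ proves the first claim. For the second, the lower bound follows from (1), and the upper bound from the choice $s=\min(g,1/2)$. ∎

### A.6. Proof of Proposition 4

*(Step 1. Upper bounds on the spread.)* Let $a=0$ for the uniform law and $a=1$ for the Laplace law. Let $x_0$ be the left endpoint in the first case and the origin in the second.

Fix a real Schwartz function $\psi$ whose Fourier transform is supported in $\{1\le|u|\le2\}$, with $\int_0^\infty x^a\psi(x)\,dx\ne0$. Such a function exists because the Fourier transform of $x^a\mathbf 1_{x>0}$ does not vanish away from zero. All moments of $\psi$ on $\mathbb R$ vanish.

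For small $s$, put $\ell^2=s/(10\log(1/s))$ and $\psi_\ell(x)=\psi((x-x_0)/\ell)$. Expanding the density of $P$ on each side of $x_0$ gives $|\int\psi_\ell\,dP|\ge\ell^{1+a}/C$. For any $\rho=Q*N_s$, Fourier inversion gives
$$\Big|\int\psi_\ell\,d\rho\Big|\le Ce^{-s/(2\ell^2)}=Cs^5.$$

Let $H^2=\int(\sqrt\rho-\sqrt P)^2$. The identity $\rho-P=2\sqrt P(\sqrt\rho-\sqrt P)+(\sqrt\rho-\sqrt P)^2$ and the bound $\int\psi_\ell^2\,dP\le C\ell$ yield
$$\ell^{1+a}\le C(H\sqrt\ell+H^2).$$
Thus $H^2\ge\ell^{1+2a}/C$. The affinity equals $1-H^2/2$, so
$$\omega_P(s)\ge C^{-1}\big(s/\log(1/s)\big)^{a+1/2}.$$

For uniform sources, apply (8) with $s=C(b/d)^2L^7$. If this value is not small, use $v^\star\le1$ instead. For Laplace sources, apply (7) and Proposition 2 at a large constant multiple of $d^{-2/3}L^3$, and note that $F_s$ is nonincreasing in $s$.

*(Step 2. Lower bound for Laplace sources.)* The Laplace density satisfies $P''=2P-2\delta_0$. The heat equation gives
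$$P*N_s-P=\int_0^s(P*N_t-N_t)\,dt .$$
For $t\le s\le1$, we have $P*N_t\le CP$ and $\int_0^sN_t(x)\,dt\le C\sqrt s\,e^{-x^2/(2s)}$. Hence $\chi^2(P*N_s\mid P)\le Cs^{3/2}$, so $\omega_P(s)\le Cs^{3/2}$ for small $s$. If $s\le d^{-2/3}L^{-2}$, then (7) and Proposition 1 applied at $2s$ give $F_s\ge1-CL^{-1/2}$.

*(Step 3. Lower bound for uniform sources.)* Fix $U$ and a group $G$ of size $b$, and regard $X_G$ as a vector in $\mathbb R^b$. Obtain $\tilde X$ by resampling $X_G$ independently given the other coordinates $X_{-G}$. This sampler is exact. Its mean spread is $b\sigma^2/(2d)$, where
$$\sigma^2=b^{-1}\,\mathbb E\operatorname{tr}\operatorname{Cov}(X_G\mid X_{-G}).$$

The Fisher information of $P*N_t$ is at most $C/\sqrt t$ for $t\le1$, as one sees from its explicit density. Let $r=b/d$. By de Bruijn's identity, adding $N_{r^2}$ noise to all coordinates of $X$ raises its differential entropy by at most $Cdr$. The resulting Fisher information matrix is at most $(C/r)I$. Adding further $N_r$ noise on $G$ therefore raises the entropy by at most $Cb$.

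Independent noise never decreases entropy. Adding only the noise on $G$ thus raises it by at most $Cdr+Cb\le Cb$. Writing $\mathsf h$ for differential entropy, we conclude that
$$Cb\ge\mathsf h(X_G+\sqrt r\,\xi_G\mid X_{-G})-\mathsf h(X_G\mid X_{-G})\ge\frac b2\log\frac r{\sigma^2}.$$
Hence $\sigma^2\ge r/C$, and $v^\star\ge(b/d)^2/C$. ∎

### A.7. Proof of Proposition 5

Fix $U$ and $\theta$. Let $\mathbb P_\theta$ be the law of the data. Let $\mathbb Q_\theta$ be the law obtained when each response is generated from the barycenter $M^{(i)}$ instead of $X^{(i)}$. Then
$$\mathrm{KL}(\mathbb P_\theta\mid\mathbb Q_\theta)=\frac n2\,\mathbb E\langle D,\theta\rangle^2 .$$
The average of this quantity over $\theta$ and $U$ is at most $nm\theta_0^2v^\star/2$.

The law $\mathbb Q_\theta$ is invariant under every exchange of columns. Under it, the signs of the nonzero $W_j$ are independent and uniform given $(|W_j|)_j$.

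If $|\hat S|\ge r\ge1$, then for some $N\ge r$, at most a fraction $q/(1+q)<1/2$ of the $N$ statistics of largest magnitude are negative. Hoeffding's inequality and a sum over $N$ give $\mathbb Q_\theta(|\hat S|\ge r)\le C_qe^{-2\lambda_qr}$ for some $\lambda_q>0$. The variational formula for relative entropy yields
$$\lambda_q\,\mathbb E_{\mathbb P_\theta}|\hat S|\le\mathrm{KL}(\mathbb P_\theta\mid\mathbb Q_\theta)+\log\mathbb E_{\mathbb Q_\theta}e^{\lambda_q|\hat S|}\le\mathrm{KL}(\mathbb P_\theta\mid\mathbb Q_\theta)+C_q .$$
Averaging over $\theta$ and $U$ completes the proof. ∎
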